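\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}

\title{Minimum jointly structural input and output selection for directed Erd\H{o}s--R\'enyi networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader of a linear network is an agent that carries an actuator, a sensor, or both. We study the least number of leaders that ensures structural controllability and observability when each of the $n^2$ possible links is present independently with probability $c/n$, for fixed $c>0$. Placing only actuators, or only sensors, is known to have a phase transition at $c=e$. We show that this transition disappears when the two placements are coupled. For every $c>0$, the minimum number of leaders obeys a law of large numbers and a central limit theorem. The fractions of agents that are always, sometimes, and never leaders in an optimal design converge to constants. All of these limits, including the variance, are explicit in one root of a scalar equation and are real-analytic in $c$.
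\end{abstract}

\section{Introduction}

In a large multi-agent system, the expensive equipment is usually given to a small group of leaders, through which the whole system is steered and monitored. An agent that does both jobs is paid for once. Ramos, Aguiar and Pequito~\cite{source} therefore proposed to minimize the size of the \emph{union} of the actuated and the measured agents, subject to structural controllability and observability. They solved this problem in polynomial time for strongly connected networks, and their examples show that it pays to couple the two placements. Their work leaves open what the optimum looks like in a typical large network.

For actuators alone, that question has been studied extensively since the work of Liu, Slotine and Barab\'asi~\cite{lsb}. In the directed Erd\H{o}s--R\'enyi network with mean in-degree $c$, the optimal fraction of actuated agents tends to a constant $d(c)$ given by the Karp--Sipser formula~\cite{ks,bls}; see also~\cite{bt}. This function is not analytic at $c=e$. Using simulations and mean-field equations, Jia et al.~\cite{jia} found that control is \emph{bimodal} above this threshold: two samples of the same model can have very different fractions of agents that are never actuated in an optimal design. A rigorous counterpart holds for random matrices over the two-element field~\cite{parity}. By duality, sensor placement behaves in the same way.

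Both halves of the joint problem are thus singular at the same point, which raises the following research question.

\begin{description}
\item[RQ] How many leaders does a sparse random network need, which agents are they, and does the transition at $c=e$ survive the coupling of inputs and outputs?
\end{description}

Theorem~\ref{th:main} answers this for every fixed $c>0$. It gives the limiting fraction of leaders, Gaussian fluctuations with an explicit variance, and deterministic limits for the three classes of agents considered in~\cite{jia}. Every limit is analytic on $(0,\infty)$, so these quantities show neither a transition nor bimodality. The results on separate placement only confine the fraction of leaders to $[d(c),2d(c)]$. The closest fluctuation results that we know concern the matching number of the undirected Erd\H{o}s--R\'enyi graph, for which a central limit theorem at every mean degree was completed in~\cite{gkss}.

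Our proof uses the zero-temperature method of Bordenave, Lelarge and Salez~\cite{bls}, a uniqueness argument of Salez~\cite{salez}, and Lelarge's way of extracting a vertex cover from it~\cite{lelarge}. Deducing normality from the locality of increments follows Chatterjee~\cite{chatterjee} and Cao~\cite{cao}. Two difficulties are specific to the joint problem. Its local recursion can have several solutions, and each link enters the optimization twice. We resolve the first through a convexity created by the coupling (Lemma~\ref{lem:var}), and the second through a local description of the maximum matchings (Lemmas~\ref{lem:structure} and~\ref{lem:increment}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} solves it. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists some open directions.

\subsection*{Notation}

A structural matrix $\bar A\in\{0,\star\}^{n\times n}$ defines a digraph on the agents $[n]=\{1,\dots,n\}$, with an arc $(u,v)$ when $\bar A_{vu}=\star$. The diagonal structural matrix with stars in the positions $\mathcal I$ is $\bar{\mathbb I}_n^{\mathcal I}$. A \emph{source} (\emph{sink}) \emph{component} is a strongly connected component that no arc enters (leaves). Such a component is \emph{closed} if it can be covered by disjoint cycles, where loops count as cycles.

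For a finite graph $G$, we write $\mu(G)$ for the size of a maximum matching and $\N(\K)$ for the set of neighbors of $\K$. A matching \emph{exposes} the vertices that it does not cover. A vertex is \emph{avoidable} if some maximum matching exposes it, and $\D$ is the set of avoidable vertices. An edge is \emph{forced} if it belongs to every maximum matching.

Random finite graphs, possibly marked, \emph{converge locally} to a random rooted graph $(T,o)$ if, for each radius, the ball around a uniform vertex converges in law to the ball around $o$. Such limits satisfy the \emph{mass transport principle}
\[
\E\sum_{w\sim o}g(o,w)=\E\sum_{w\sim o}g(w,o)
\]
for nonnegative isomorphism-invariant $g$. Also, a property that holds almost surely at $o$ holds almost surely at all vertices~\cite{al}. Constants in $O(\cdot)$ may depend on $c$.

\section{Problem statement}\label{sec:problem}

Consider the system $x(k+1)=Ax(k)+Bu(k)$, $y(k)=Cx(k)$, where only the pattern $\bar A$ of $A$ is prescribed. The cost introduced in~\cite{source} is
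\[
L(\bar A)=\min\bigl\{|\mathcal I\cup\mathcal J| : (\bar A,\bar{\mathbb I}_n^{\mathcal I},\bar{\mathbb I}_n^{\mathcal J})\text{ is structurally controllable and observable}\bigr\}.
\]
We use this definition for every digraph, strongly connected or not. An \emph{optimal leader set} is a union $\mathcal I\cup\mathcal J$ that attains the minimum. Borrowing the terms of~\cite{jia}, we call an agent \emph{critical} if it lies in every optimal leader set, \emph{redundant} if it lies in none, and \emph{intermittent} otherwise.

\medskip
\noindent$\mathcal P_1$ Fix $c>0$, and let the $n^2$ entries of $\bar A_n$ equal $\star$ independently with probability $c/n$. As $n\to\infty$, determine the size and the fluctuations of $L_n=L(\bar A_n)$, and the fractions of critical, intermittent and redundant agents.
\medskip

For comparison, put
\[
h(x)=1-x+x\ln x,\qquad \varphi(x)=h(x)+1-e^{-cx},\qquad x\in[0,1].
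\]
The fraction for actuators alone is $d(c)=1-\min\varphi$, by a change of variable in~\cite[Theorem~3]{bls}. For $c\le e$, the minimum is attained at the solution of $\gamma=e^{-c\gamma}$, which is analytic for all $c>0$. For $c>e$, that point is a strict local maximum of $\varphi$. This is the singularity of $d$ at $e$.

\section{Minimum jointly structural input and output selection for directed Erd\H{o}s--R\'enyi networks}\label{sec:main}

We start from two classical results. The second collects standard facts from the theory of K\H{o}nig, Dulmage and Mendelsohn.

\begin{lemma}[\cite{lin,pka}]\label{lem:lin}
The pair $(\bar A,\bar{\mathbb I}_n^{\mathcal I})$ is structurally controllable if and only if $\mathcal I$ meets every source component and the agents outside $\mathcal I$ can be assigned distinct in-neighbors. The criterion for structural observability is the same, with sink components and out-neighbors.\hfill$\circ$
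\end{lemma}

\begin{lemma}[\cite{lp}]\label{lem:dm}
Let $G$ be a finite bipartite graph with sides $\mathcal X$ and $\mathcal Y$.
\begin{enumerate}
\item[(a)] No edge joins two vertices of $\D$, and every maximum matching matches $\N(\D)$ into $\D$.
\item[(b)] The set $(\mathcal X\setminus\D)\cup\N(\mathcal X\cap\D)$ is a vertex cover of size $\mu(G)$. No vertex cover of this size meets $\D$.
\item[(c)] If one maximum matching exposes $\K\subseteq\mathcal X$ and another exposes $\K'\subseteq\mathcal Y$, then some maximum matching exposes $\K\cup\K'$.
\item[(d)] The vertices covered by any matching are all covered by some maximum matching.\hfill$\circ$
\end{enumerate}
\end{lemma}

Let $H=H(\bar A)$ have four vertices $i^1,i^2,i^3,i^4$ for each agent $i$, in four \emph{layers}. Its edges are
\[
u^1v^2\ \text{ and }\ u^3v^4\ \text{ for each arc }(u,v),\qquad i^2i^3\ \text{ for each agent }i.
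\]
Layers 1 and 4 are \emph{outer}, layers 2 and 3 are \emph{inner}, and $i^2i^3$ is the \emph{inner edge} of $i$. The odd and the even layers are the two sides of $H$. This is an unweighted substitute for the graph of~\cite{source}. Layered graphs of this kind also compute generic ranks of matrix powers~\cite{poljak}.

To account for closed components, we modify $H$ into a graph $H'$. For each closed source component $\{i_1,\dots,i_k\}$, delete the edges from $i_1^3,\dots,i_k^3$ to layer 4, and add the path $i_1^3,i_1^4,i_2^3,\dots,i_{k-1}^4,i_k^3$. For each closed sink component, do the same with layers 2 and 1 in place of layers 3 and 4.

\begin{lemma}\label{lem:reduction}
If there are $\kappa$ closed components, then
\[
0\le L(\bar A)-\bigl(2n-\mu(H)\bigr)\le\kappa .
\]
Agent $i$ lies in some optimal leader set if and only if some maximum matching of $H'$ contains $i^2i^3$. It lies outside some optimal leader set if and only if some maximum matching of $H'$ matches both $i^2$ and $i^3$ to outer vertices.\hfill$\circ$
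\end{lemma}

\begin{proof}
In either graph, call $\F\subseteq[n]$ \emph{matchable} if all inner copies of its agents can be matched to outer vertices. Adding the inner edges of the other agents gives a matching of size $n+|\F|$. Conversely, every matching has size at most $n+|\F|$, where $\F$ is the set of agents whose two inner copies are both matched to outer vertices. So the largest matchable sets have size $\mu-n$, and they arise from the maximum matchings in this way.

We may take $\mathcal I=\mathcal J$, since extra inputs and outputs do no harm. By Lemma~\ref{lem:lin}, the choice $[n]\setminus\F$ is feasible exactly when $\F$ is matchable in $H$ and contains no source or sink component. A source or sink component inside a matchable set is closed. Removing one agent from each such component proves the inequalities.

Let $\C$ be a closed source component. In $H$, its copies in layer 4 are adjacent only to its copies in layer 3, and there is a perfect matching between them. Thus $\C$ places no restriction on matching layer 3 into layer 4. In $H'$, the only restriction that it places is $\C\not\subseteq\F$. Sink components are symmetric. Hence $[n]\setminus\F$ is feasible exactly when $\F$ is matchable in $H'$, and the remaining claims follow.
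\end{proof}

Let $p=p(c)$ be the largest root in $(0,1)$ of the first equation below, and define $z$ and $q$ by the other two:
\begin{equation}\label{eq:pqz}
\ln p+ce^{-cp}(1-e^{-cp})=0,\qquad z=e^{-cp},\qquad q=z(1-z).
\end{equation}
In particular, $p=e^{-cq}$. These three numbers initialize Algorithm~\ref{alg:main}, which runs the usual zero-temperature recursion for matchings on $H$.

\begin{algorithm}[ht]
\caption{Local classification of the agents}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input}: $\bar A$, the mean degree $c$, and a number of rounds $r$
\STATE \textbf{draw} an independent bit $\eta_{u\to v}$ for each ordered edge of $H(\bar A)$, equal to 1 with probability $p$ if $u$ is outer, $q$ if $v$ is outer, and $z$ otherwise
\STATE \textbf{repeat} $r$ times, on all ordered edges simultaneously, the \emph{update}
\[
\eta_{u\to v}\leftarrow\textstyle\prod_{w\sim u,\ w\ne v}(1-\eta_{w\to u})
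\]
\STATE \textbf{set} $\alpha_i$ and $\beta_i$ to the numbers of ones that $i^2$ and $i^3$ receive from outer vertices
\STATE \textbf{output}: $i$ is redundant if $\alpha_i,\beta_i\ge1$; it is critical if $\alpha_i=\beta_i=0$, or if it has no in-neighbor or no out-neighbor; otherwise it is intermittent
\end{algorithmic}
\end{algorithm}

A one on $u\to v$ says that $u$ is not needed elsewhere and is available to $v$. An agent that is offered both an in-neighbor and an out-neighbor needs no equipment. The main result shows that this local rule describes the true optimum.

\begin{theorem}\label{th:main}
Fix $c>0$, and let $p,q,z$ be given by~\eqref{eq:pqz}. In the model of $\mathcal P_1$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $L_n/n$ converges in probability to
\[
\ell(c)=2z-z^2-2(1-p-cpq).
\]
\item[(ii)] $(L_n-\E L_n)/\sqrt n$ converges in law to a centered Gaussian with variance
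\[
\sigma^2(c)=2(1-p)(p+2q)-2cq(p+q)+q(1-z)(2-z)>0.
\]
\item[(iii)] The fractions of critical, intermittent and redundant agents converge in probability, respectively, to
\[
z^2+2e^{-c}(1-z),\qquad 2(z-e^{-c})(1-z),\qquad (1-z)^2.
\]
\item[(iv)] These five functions of $c$ are real-analytic on $(0,\infty)$.\hfill$\circ$
\end{enumerate}
\end{theorem}

\subsection{The effect of the coupling}

The joint problem will be governed by the function
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(x,y)&=h(x)+h(y)+(1-e^{-cx})(1-e^{-cy})\\
&=\varphi(x)+\varphi(y)-1+e^{-c(x+y)}
\end{aligned}
\end{equation}
on $[0,1]^2$. The second line shows two copies of the separate problem and a coupling term. That term is convex, and it pushes both variables out of the region where $\varphi$ fails to be convex.

\begin{lemma}\label{lem:var}
The only minimizer of $\Phi$ is $(p,p)$. Moreover, $c^2pz<1$, $cq<1$, and $p$ is real-analytic in $c>0$.\hfill$\circ$
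\end{lemma}

\begin{proof}
We have $\varphi'(x)=\ln x+ce^{-cx}$ and $x\varphi''(x)=1-c^2xe^{-cx}$. The minimizers of $\varphi$ are interior. If $x$ is a stationary point, then so is $\tilde x=e^{-cx}$, and
\[
\varphi(x)=2-x-\tilde x-cx\tilde x=\varphi(\tilde x).
\]
Hence the largest global minimizer $x_*$ satisfies $x_*\ge e^{-cx_*}$.

We claim that
\begin{equation}\label{eq:convex}
c^2xe^{-cx}<1\qquad\text{for }x>x_*.
\end{equation}
For $c<e$, this follows from $se^{-s}\le1/e$. For $c\ge e$, we have $cx_*e^{cx_*}\ge e$, so $cx_*\ge1$. The claim then follows from $\varphi''(x_*)\ge0$, because $se^{-s}$ is strictly decreasing for $s\ge1$.

By~\eqref{eq:Phi}, raising a coordinate that is smaller than $x_*$ to $x_*$ strictly decreases $\Phi$. By~\eqref{eq:convex}, $\Phi$ is strictly convex on $[x_*,1]^2$. Its minimizer is therefore unique, and by symmetry it lies on the diagonal.

Half the derivative of $\Phi(x,x)$ is $\varphi'(x)-ce^{-2cx}$, which is the function in~\eqref{eq:pqz}. It is negative at $x_*$, positive at $1$, and has positive derivative in between. So the minimizer is $(p,p)$, where $p>x_*$ is a simple root. Uniqueness of the minimizer makes $p$ continuous in $c$, and the implicit function theorem then makes it analytic.

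Finally,~\eqref{eq:convex} gives $c^2pz<1$. Since $q<z<e^{-cx_*}\le x_*<p$, we also get $(cq)^2<c^2pz<1$.
\end{proof}

\subsection{Messages on the limiting tree}

The digraph of $\bar A_n$ converges locally to the tree $\mathcal T$ in which every agent has independent Poisson$(c)$ numbers of in-children and out-children. Averages over the agents of bounded functions of a fixed-radius ball converge in probability, also when the arcs carry independent colors. These are the standard local limit facts for sparse random graphs~\cite{hofstad}.

It follows that $H_n=H(\bar A_n)$ converges locally to $(T,o)$. Here $o$ is uniform among the four copies $o^1,\dots,o^4$ of the root, and $T$ is its component in $H(\mathcal T)$. The modified graph $H_n'$ has the same limit. Indeed, almost surely every agent of $\mathcal T$ is reachable from an agent without in-neighbors and reaches one without out-neighbors. So, with probability tending to one, a typical ball meets no closed component.

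Give $i^1$ level 0, the inner copies level 1, and $i^4$ level 2. Give the agents of $\mathcal T$ heights that increase by one along each arc. Level minus height is constant on each component of $H(\mathcal T)$, so a component contains at most one level of each agent. Therefore $T$ is a multitype branching tree. Besides its parent and its inner edge, each vertex has an independent Poisson$(c)$ number of further neighbors.

An \emph{array} assigns a bit to each ordered edge $u\to v$ of $T$ by a fixed measurable rule. The rule may use the layers, the component of $u$ in $T-uv$, and independent random seeds on that component and on $u\to v$. Bits arriving at a vertex from different branches are thus independent. An array is \emph{balanced} if its probabilities of a one are $p,q,z$, as in step~2 of Algorithm~\ref{alg:main}. By~\eqref{eq:pqz}, the update preserves balance. We write $f(v)$ for the number of ones received by $v$, and put $b(v)=\frac12\min\{f(v),2\}$.

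\begin{lemma}\label{lem:arrays}
There is $\varrho=\varrho(c)<1$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that an array is fixed by the update, and that layers 1 and 4 send ones with probabilities $x$ and $y$. Then $4\E b(o)=1+\Phi(x,y)$, and the array is balanced if $x=y=p$. Every balanced array has $4\E b(o)=1+\Phi(p,p)$.
\item[(b)] After $r$ updates, two balanced arrays differ on some edge into $o$ with probability $O(\varrho^r)$.
\item[(c)] For a balanced array, almost surely no infinite path has the property that its interior vertices receive only zeros from neighbors off the path.\hfill$\circ$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two directions of an inner edge carry a one with probabilities $e^{-cx}$ and $e^{-cy}$. Layers 2 and 3 send a one outwards with probabilities
\[
\hat x=e^{-cx}(1-e^{-cy}),\qquad \hat y=e^{-cy}(1-e^{-cx}),
\]
and $x=e^{-c\hat x}$, $y=e^{-c\hat y}$. From $\E b=1-\Pb(f=0)-\frac12\Pb(f=1)$, we obtain
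\[
\E b(o^1)=1-x-\tfrac12cx\hat x,\qquad
\E b(o^2)=1-\hat x-\tfrac12\bigl(cx\hat x+e^{-c(x+y)}\bigr),
\]
and symmetrically for $o^4$ and $o^3$. Since $c\hat x=-\ln x$ and $c\hat y=-\ln y$, the four terms sum to $1+\Phi(x,y)$. The computation uses only the probabilities of the bits, so it applies to every balanced array.

(b) Order the three kinds of edges as outer to inner, inner to outer, and inner to inner. Let
\[
J=\begin{bmatrix}0&cp&0\\ cz(1-z)&0&z\\ cz&0&0\end{bmatrix}.
\]
If $0\le v\le Jv$, then $v_2\le czv_1$ and $v_1\le c^2pz\,v_1$, so $v=0$ by Lemma~\ref{lem:var}. By the Perron--Frobenius theorem, $J$ has spectral radius less than one. Hence $\|J^r\|=O(\varrho^r)$ for some $\varrho<1$.

For each kind of edge, let $\delta_j$ be the probability that the two arrays show $(1,0)$, maximized over the two mirror versions of that kind. By balance, $(0,1)$ has the same probability as $(1,0)$. An update produces $(1,0)$ only if all inputs in the first array vanish and some input shows $(0,1)$. For a Poisson$(c)$ family of inputs, each equal to one with probability $a$, this event has probability at most $e^{-ca}c\delta_j$. Accounting also for the inner edge, the new vector is at most
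\[
\bigl(cp\,\delta_2,\ cz(1-z)\delta_1+z\delta_3,\ cz\,\delta_1\bigr)=J\delta .
\]

(c) Count the paths with $k$ edges that end in a given ordered edge and have the stated property. Choose the preceding edge, and require zeros on all other inputs. By the Poisson property and independence of branches, this multiplies the vector of expected counts by $J$. The expected counts are therefore the entries of $J^{k-1}(1,1,1)^{\top}$, which tend to zero.
\end{proof}

An array that is fixed by the update has three immediate properties.
\begin{itemize}
\item Every neighbor of a vertex with $f=0$ has $f\ge2$.
\item Every vertex with $f\ge2$ has a neighbor with $f=0$, namely any neighbor that sends it a one.
\item The vertices with $f=1$ split into adjacent \emph{partners} that send ones to each other. We call the edges between partners \emph{pair edges}.
\end{itemize}

To connect arrays with maximum matchings, we use the method of~\cite{bls}. For $0<\tau<1$, draw a matching of a finite graph $G$ with probability proportional to $\tau^{\text{number of exposed vertices}}$. Let $R_\tau(G,v)$ be the probability that $v$ is exposed, and let $m=R_\tau/\tau$. Splitting according to the edge used at $v$ gives $m(G,v)=(\tau+\sum_{w\sim v}m(G-v,w))^{-1}$. On $T$, the corresponding equations are
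\begin{equation}\label{eq:m}
m_{u\to v}=\Bigl(\tau+\sum_{w\sim u,\,w\ne v}m_{w\to u}\Bigr)^{-1},\qquad
R_\tau(v)=\frac{\tau}{\tau+\sum_{w\sim v}m_{w\to v}}.
\end{equation}

Iterating the first equation from zero converges almost surely, by the following argument from~\cite{salez}. The even and odd iterates converge monotonically to limits $m^-\le m^+$, which the recursion exchanges. Put $S^\pm=\sum_{w\sim o}m^\pm_{w\to o}$. Mass transport, applied to $m^+_{u\to w}m^-_{w\to u}/(1+m^+_{u\to w}m^-_{w\to u})$, gives
\[
\E\frac{S^-}{\tau+S^-}=\E\frac{S^+}{\tau+S^+},
\]
so $m^-=m^+$. In a finite graph with a tree-like ball around $v$, consecutive iterates computed in that ball bound $R_\tau(G,v)$ from both sides. Thus, for fixed $\tau$, the exposure probability at a typical vertex is approximated arbitrarily well by a function of a ball of fixed radius, whatever the graph outside that ball.

Put $Y=\tau m$ and $X=m/\tau$. Equation~\eqref{eq:m} becomes
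\begin{equation}\label{eq:XY}
Y_{u\to v}=\Bigl(1+\sum_{w\ne v}X_{w\to u}\Bigr)^{-1},\qquad
X_{u\to v}=\Bigl(\tau^2+\sum_{w\ne v}Y_{w\to u}\Bigr)^{-1}.
\end{equation}
By induction on the iterates, $Y$ decreases and $X$ increases as $\tau\downarrow0$. Their limits $Y^0$ and $X^0$ satisfy~\eqref{eq:XY} with $\tau=0$ and $1/0=\infty$. Also,
\[
R_\tau(v)\downarrow R_0(v)=\Bigl(1+\sum_{w\sim v}X^0_{w\to v}\Bigr)^{-1}.
\]

\begin{lemma}\label{lem:mean}
We have $\E\mu(H_n)/n\to1+\Phi(p,p)$. The array $\eta=\one[Y^0>0]$ is balanced and fixed by the update. For this array, $f(v)=0$ if and only if $R_0(v)>0$.\hfill$\circ$
\end{lemma}

\begin{proof}
Run $r$ rounds of Algorithm~\ref{alg:main} on $H_n$. Give a vertex $v$ weight one if a further round would change a bit that it receives, and weight $b(v)$ otherwise. If neither bit on an edge $uv$ would change and $f(u)=0$, then $f(v)\ge2$. So the weights form a fractional vertex cover. Apply Lemma~\ref{lem:arrays}(a), and apply part (b) to the initial array and its first update. Letting $n\to\infty$ and then $r\to\infty$ gives
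\begin{equation}\label{eq:upper}
\limsup\E\mu(H_n)/n\le1+\Phi(p,p).
\end{equation}

For the lower bound, let odd vertices send $\one[Y^0>0]$ and even vertices send $\one[X^0=\infty]$. By~\eqref{eq:XY}, this array is fixed by the update. Let $x,y$ be its probabilities as in Lemma~\ref{lem:arrays}(a). Let $\C$ consist of the odd vertices with $f\ge1$ and the even vertices with $f\ge2$. Partners have opposite parity, so mass transport gives
\[
4\Pb(o\in\C)=4\E b(o)=1+\Phi(x,y).
\]

Consider the symmetric edge weights
\[
g_{uw}=\frac{m_{u\to w}m_{w\to u}}{1+m_{u\to w}m_{w\to u}}=X_{w\to u}R_\tau(u),
\qquad\text{for which}\qquad\sum_{w\sim u}g_{uw}=1-R_\tau(u).
\]
Since $Y^0>0$ implies $X^0=\infty$, we have $R_0=0$ on $\C$. If an odd $u\in\C$ is adjacent to an even $w\in\C$, then $w$ sends a zero to $u$. In that case $X^0_{w\to u}<\infty$, and so $g_{uw}\to0$ as $\tau\downarrow0$. By mass transport and bounded convergence,
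\[
\E[1-R_\tau(o)]\ge2\E\bigl[\one_\C(o)(1-R_\tau(o))\bigr]-\E\Bigl[\one_\C(o)\sum_{w\sim o,\,w\in\C}g_{ow}\Bigr]\longrightarrow2\Pb(o\in\C).
\]
The random matching has at most $\mu(H_n)$ edges, so $\liminf\E\mu(H_n)/n\ge2\E[1-R_\tau(o)]$ for each $\tau$. Hence
\[
\liminf\E\mu(H_n)/n\ge1+\Phi(x,y).
\]
Together with~\eqref{eq:upper} and Lemma~\ref{lem:var}, this proves the limit and forces $x=y=p$.

The same argument applies with odd and even exchanged, so both arrays are balanced. On each kind of edge, the nested events $\{Y^0>0\}\subseteq\{X^0=\infty\}$ therefore have equal probability. They coincide almost surely, which gives the remaining claims.
\end{proof}

\subsection{Local structure of the optimum}

From now on, $f$ refers to the array $\eta$ of Lemma~\ref{lem:mean}. Suppose that $f(v)=1$. Consider the paths from $v$ inside $\{f=1\}$ that alternate between pair edges and other edges, and that begin and end with a pair edge. Let $\cQ(v)$ be the set of their last vertices, and let $\cP(v)\ni v$ be the set of partners of $\cQ(v)$. Both sets are almost surely finite, by Lemma~\ref{lem:arrays}(c) and local finiteness. By construction,
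\begin{equation}\label{eq:PQ}
\N(\cQ(v))\subseteq\cP(v)\cup\{f\ge2\}.
\end{equation}

We also need an estimate for a finite bipartite graph with $N$ edges. Let $\K_1,\K_2,\dots$ be disjoint subsets of one side, none of which is exposed entirely by a maximum matching. Then the random matching $M$ satisfies
\begin{equation}\label{eq:defect}
\sum_j\Pb_\tau(M\text{ exposes }\K_j)\le\E_\tau\bigl[\mu-|M|\bigr]\le\frac{N}{\ln(1/\tau)}.
\end{equation}
For the first inequality, use Lemma~\ref{lem:dm}(d). The resulting maximum matching covers $\mu-|M|$ new vertices on that side, and at least one in each exposed $\K_j$. For the second, note that $\E_\tau\tau^{-2(\mu-|M|)}$ is at most the number of matchings, hence at most $2^N$, and apply Jensen's inequality.

\begin{lemma}\label{lem:structure}
Mark the avoidable vertices and the forced edges of $H_n$. The marked graph converges locally to $T$, marked with the vertices $\{f=0\}$ and the pair edges. The same holds for $H_n'$.\hfill$\circ$
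\end{lemma}

\begin{proof}
The marked laws are tight. Take any subsequential limit, and keep the names $\D$ and ``forced'' for its marks. A finite marked configuration that is impossible in finite bipartite graphs almost surely does not occur in the limit. We identify the marks in four steps.

\emph{Vertices with $f=0$.} Apply~\eqref{eq:defect} to the singletons outside $\D$, on each side. Both graphs have $O(n)$ expected edges, so in the limit
\[
\E[R_0(o);\,o\notin\D]\le\E[R_\tau(o);\,o\notin\D]=O\bigl(1/\ln(1/\tau)\bigr).
\]
Letting $\tau\downarrow0$ and using Lemma~\ref{lem:mean} shows that $\{f=0\}\subseteq\D$.

\emph{Vertices with $f\ge2$.} These now lie in $\N(\D)$, and hence outside $\D$ by Lemma~\ref{lem:dm}(a).

\emph{Vertices with $f=1$.} In a finite bipartite graph, suppose that $\cP\subseteq\mathcal X$ has a perfect matching to $\cQ$, and that $\N(\cQ)\setminus\cP$ misses $\D$. If $\C$ is the cover of Lemma~\ref{lem:dm}(b), then $(\C\setminus\cQ)\cup\cP$ is also a cover. It is no larger, since each vertex of $\cP\setminus\C$ is matched to a vertex of $\C\cap\cQ$. So $\cP$ misses $\D$. By~\eqref{eq:PQ}, this implication applies to the finite sets $\cP(v)$ and $\cQ(v)$. Thus $\D=\{f=0\}$ and $\N(\D)=\{f\ge2\}$.

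\emph{Edges.} We show by induction on $|\cP(v)|$ that the pair edge $vw$ is forced. Let $u\ne v$ be a neighbor of $w$. Either $u\in\N(\D)$, or $f(u)=1$ and $\cP(u)\subsetneq\cP(v)$, in which case the pair edge of $u$ is forced. In a finite graph, neither kind of neighbor can be matched to $w\notin\D$ by a maximum matching. So $vw$ is forced. No other edge is forced, because forced edges are disjoint and, by Lemma~\ref{lem:dm}(a), cannot meet $\D\cup\N(\D)$.
\end{proof}

The limiting marks are measurable functions of the unmarked tree. Lemma~\ref{lem:structure} therefore has the following consequence, which we call \emph{locality}. For each $\varepsilon>0$, some function of an unmarked ball of fixed radius predicts the marks at a uniform vertex with error probability at most $\varepsilon+o(1)$.

One arc contributes two edges to $H_n$. The next lemma shows that their effects typically add.

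\begin{lemma}\label{lem:increment}
Let $u,v$ be independent uniform agents. With probability tending to one, the arc $(u,v)$ is absent, and adding it increases $\mu(H_n)$ by exactly
\[
\one[u^1,v^2\in\D]+\one[u^3,v^4\in\D].\tag*{$\circ$}
\]
\end{lemma}

\begin{proof}
Let $\K=\{u^1,u^3,v^2,v^4\}$. We show that, with probability tending to one, some maximum matching exposes $\K\cap\D$ and some minimum vertex cover contains $\K\setminus\D$. These two facts give
\[
\mu(H_n-\K')=\mu(H_n)-|\K'\setminus\D|\qquad\text{for all }\K'\subseteq\K.
\]
The formula then follows by maximizing over which of the two new edges are used.

Call $u$ \emph{bad} if $u^1,u^3\in\D$ but no maximum matching exposes both. The random matching exposes both with probability $R_\tau(H_n,u^1)R_\tau(H_n-u^1,u^3)$. The vertices $o^1$ and $o^3$ lie in different components of $H(\mathcal T)$, so the distance between $u^1$ and $u^3$ tends to infinity in probability. The second factor is therefore $R_\tau(H_n,u^3)+o(1)$ in probability. Apply~\eqref{eq:defect} to the pairs $\{u^1,u^3\}$ of the bad agents. Markov's inequality and Lemma~\ref{lem:structure} give
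\[
\limsup_n\Pb(u\text{ is bad})\le O\Bigl(\frac1{\varepsilon^2\ln(1/\tau)}\Bigr)+\sum_{j\in\{1,3\}}\Pb\bigl(0<R_0(o^j)\le2\varepsilon\bigr).
\]
The right side vanishes as $\tau\downarrow0$ and then $\varepsilon\downarrow0$. The same argument applies to $v^2,v^4$, and Lemma~\ref{lem:dm}(c) gives the required matching.

For the cover, start from the set $\C$ of Lemma~\ref{lem:dm}(b), with $\mathcal X$ the odd side. It contains $\N(\D)$ and all odd vertices outside $\D$. Consider those of $v^2,v^4$ that lie outside $\D\cup\N(\D)$. By Lemma~\ref{lem:structure} and~\eqref{eq:PQ}, with probability tending to one they lie in a set $\cP$ of even vertices, of size at most $\sqrt n$ and chosen independently of $u$, with the following property. Forced edges match $\cP$ to a set $\cQ$, and $\N(\cQ)\subseteq\cP\cup\N(\D)$. Then $(\C\setminus\cQ)\cup\cP$ is a minimum cover. It contains $\K\setminus\D$ unless $\cQ$ contains a copy of $u$, which has probability at most $n^{-1/2}$.
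\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Closed components.} A closed source component equals its own set of in-neighbors. The set of in-neighbors of a fixed $k$-set contains each agent independently with probability $\pi=1-(1-c/n)^k$. So the expected number of closed source components of size $k\le n/2$ is at most
\[
\binom nk\pi^k(1-\pi)^{n-k}=O(k^{-1/2}),
\]
by Stirling's formula at the maximizing value $\pi=k/n$. At most $n^{1/3}$ components have more than $n^{2/3}$ agents. Sink components are symmetric, so $\E\kappa=O(n^{1/3})$. By Lemma~\ref{lem:reduction}, it suffices to prove (i) and (ii) with $L_n$ replaced by $2n-F$, where $F=\mu(H_n)$.

\medskip
\emph{A covariance identity.} Let $\xi=(\xi_a)_{a\in[n]^2}$ be the arc indicators, and put $\theta=c/n$. Obtain $\xi^t$ by independently keeping each coordinate with probability $t$ and resampling it otherwise. Write $\Delta_aG$ for the value of a function $G$ at $\xi_a=1$ minus its value at $\xi_a=0$. For all functions $G,G'$,
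\begin{equation}\label{eq:cov}
\E[GG']-\E G\,\E G'=\theta(1-\theta)\sum_a\int_0^1\E\bigl[\Delta_aG(\xi)\,\Delta_aG'(\xi^t)\bigr]\,dt .
\end{equation}
This standard identity is checked on the orthogonal basis of products of distinct factors $\xi_a-\theta$, where it reduces to $\int_0^1kt^{k-1}dt=1$. Note that $0\le\Delta_aF\le2$, and define
\[
\Gamma_n(t)=n^{-2}\sum_a\Delta_aF(\xi)\,\Delta_aF(\xi^t).
\]

\emph{The limit of $\Gamma_n(t)$.} Let $\D'$ be the avoidable set for $\xi^t$, and let $N_{jk}$ be the fraction of agents $i$ with $i^j\in\D$ and $i^k\in\D'$. By Lemma~\ref{lem:increment},
\[
\Gamma_n(t)=\sum_{j,k\in\{1,3\}}N_{jk}N_{j+1,k+1}+o(1)\quad\text{in probability}.
\]
The pair $(\xi,\xi^t)$ converges locally to a Poisson tree in which, in each direction, common arcs have rate $ct$ and the arcs private to each network have rate $c(1-t)$. Let $E_j$ and $E_j'$ be the events $f(o^j)=0$ in the two networks. By locality, $N_{jk}\to\Pb(E_j\cap E_k')$ in probability.

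The update rule expresses these events through the same events in the subtrees of the children:
\begin{itemize}
\item $E_1$: no out-child has $E_2$;
\item $E_2$: no in-child has $E_1$, and some out-child has $E_4$;
\item $E_3$: no out-child has $E_4$, and some in-child has $E_1$;
\item $E_4$: no in-child has $E_3$.
\end{itemize}
Their probabilities are $p,q,q,p$. The joint law is invariant under exchanging the networks. It is also invariant under reversing all arcs, which exchanges $j$ and $5-j$. Hence only three numbers occur:
\[
P=\Pb(E_1\cap E_1'),\qquad Q=\Pb(E_2\cap E_2'),\qquad W=\Pb(E_1\cap E_3')=\Pb(E_2\cap E_4').
\]
We conclude that $\Gamma_n(t)\to2PQ+2W^2$ in probability.

The number of out-children that violate $E_1$ or $E_1'$ is Poisson with mean $2cq-ctQ$. The other events are treated in the same way. Writing $Z$ for the probability that $o^2$ receives no one from layer 1 in either network, we get
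\begin{equation}\label{eq:two}
P=p^2e^{ctQ},\qquad Z=z^2e^{ctP},\qquad Q=Z(1-2z+Z),\qquad W=pq\,e^{ctW}.
\end{equation}

We know that $P\in[0,p]$ and $W\in[0,q]$. The first three equations define a map of $[0,p]$ into itself, along which $z^2\le Z\le z$. Its derivative lies in $[0,c^2pz]$. The last equation defines a map of $[0,q]$ into itself, with derivative in $[0,cq]$. Both are contractions by Lemma~\ref{lem:var}. So the solution is unique and smooth in $t$. Its endpoint values are
\[
(P,Z,Q,W)=(p^2,z^2,q^2,pq)\ \text{ at }t=0,\qquad(p,z,q,q)\ \text{ at }t=1 .
\]

By~\eqref{eq:two}, $dP=P\,d(ctQ)$, $(1-2z+Z)\,dZ=Q\,d(ctP)$ and $dW=W\,d(ctW)$. Therefore
\[
\frac d{dt}\Bigl[P+(1-2z)Z+\tfrac12Z^2-ctPQ+2W-ctW^2\Bigr]=c\,(PQ+W^2).
\]
Substituting the endpoint values gives
\begin{align*}
2c\int_0^1(PQ+W^2)\,dt&=2p(1-p)-2cpq+q(1-z)(2-z)+4q(1-p)-2cq^2\\
&=\sigma^2(c).
\end{align*}
This is positive because $W\ge pq>0$.

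\medskip
\emph{Parts (i) and (ii).} By~\eqref{eq:cov} and bounded convergence, $\operatorname{Var}(F)/n\to\sigma^2$. Together with Lemma~\ref{lem:mean}, this proves (i), since $1-\Phi(p,p)=\ell(c)$.

Let $V=(F-\E F)/\sqrt n$ and $\psi_n(s)=\E e^{\mathrm isV}$. Since $|\Delta_aF|\le2$,
\[
\Delta_ae^{\mathrm isV}=\mathrm is\,n^{-1/2}e^{\mathrm isV}\Delta_aF+O(s^2/n).
\]
Apply~\eqref{eq:cov} to $e^{\mathrm isV}$ and $V$. Uniformly for bounded $s$, we obtain
\begin{align*}
\psi_n'(s)&=-sc(1-\theta)\int_0^1\E\bigl[e^{\mathrm isV}\Gamma_n(t)\bigr]dt+O(s^2/\sqrt n)\\
&=-s\sigma^2\psi_n(s)+o(1).
\end{align*}
As $\psi_n(0)=1$, it follows that $\psi_n(s)\to e^{-\sigma^2s^2/2}$. This proves (ii).

\medskip
\emph{Parts (iii) and (iv).} For the array $\eta$, let $\alpha$ and $\beta$ be the numbers of ones that $o^2$ and $o^3$ receive from outer vertices. They are independent Poisson$(cp)$ variables. By Lemma~\ref{lem:structure}, the marked neighborhood of the inner edge of a uniform agent $i$ in $H_n'$ can be coupled to agree with that of $o^2o^3$, with probability tending to one. We read off the class of $i$ from Lemma~\ref{lem:reduction}.

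If $\alpha=\beta=0$, then $i^2i^3$ is a pair edge. It is forced, so $i$ is critical.

If $\alpha,\beta\ge1$, then $f(i^2)=\alpha$ and $i^3\notin\D$. For $\alpha=1$, the vertex $i^2$ has a forced edge to layer 1. For $\alpha\ge2$, it is always matched into $\D$. In both cases no maximum matching uses $i^2i^3$, so $i$ is redundant.

If $\alpha=0$ and $\beta\ge1$, then $i^2\in\D$. Take a maximum matching that exposes $i^2$. It matches $i^3$ to an outer vertex. Rematching $i^3$ to $i^2$ shows that $i$ lies in some optimal leader set. If $i$ has an in-neighbor $u$, then rematching $u^1$ to $i^2$ instead shows that $i$ is intermittent. If it has none, then $i$ is critical. The case $\alpha\ge1$, $\beta=0$ is symmetric.

Now $\Pb(\alpha=0)=z$, and this event contains the event of having no in-neighbor, which has probability $e^{-c}$. This gives the three limits in (iii), and locality gives convergence in probability. Part (iv) follows from Lemma~\ref{lem:var}.\hfill$\square$

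\medskip
The same argument determines the accuracy of Algorithm~\ref{alg:main}.

\begin{proposition}
With $r\ge1$ rounds and $p,q,z$ given, Algorithm~\ref{alg:main} takes time $O(r(n+N))$ on a network with $N$ arcs. In the model of $\mathcal P_1$, the expected fraction of agents that it misclassifies is $O(\varrho^r)+o(1)$, for fixed $r$ and $n\to\infty$.\hfill$\circ$
\end{proposition}

\begin{proof}
The updated bit on $u\to v$ is one exactly when $f(u)=\eta_{v\to u}$, so a round takes linear time. The proof of Theorem~\ref{th:main}(iii) shows that step~5 is asymptotically correct when applied to the array of Lemma~\ref{lem:mean}. Apply Lemma~\ref{lem:arrays}(b) to that array and the initial one.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{th:main} also hold in a strongly connected model, as assumed in~\cite{source}. Add one agent, such as a base station, with arcs to and from all the others. This increases $\mu(H)$ by at most four and leaves at most one closed component. By Lemma~\ref{lem:reduction}, the cost is then $2n-F+O(1)$.

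\section{Illustrative examples}\label{sec:examples}

\subsection{Example 1}

Take five agents with arcs $(1,2),(1,3),(2,4),(3,5)$. The optimal leader sets are $\{1,2,4,5\}$ and $\{1,3,4,5\}$. Here $H$ is a forest, and the bits stabilize from any initial values. Both $2^2$ and $3^2$ send a one to $1^1$, which therefore sends zeros back. Thus $\alpha_2=\alpha_3=0$ and $\beta_2=\beta_3=1$. Algorithm~\ref{alg:main} correctly labels agents 2 and 3 as intermittent, and the others as critical.

\subsection{Example 2}

The table gives rounded values of the formulas in Theorem~\ref{th:main}. The column $2d-d^2$ is the density of the union of two independent random sets of density $d$. It serves as a benchmark for uncoordinated placement.

\begin{center}
\begin{tabular}{c|cc|cc|ccc}
$c$&$d$&$2d-d^2$&$\ell$&$\sigma^2$&critical&intermittent&redundant\\\hline
1&0.456&0.704&0.654&0.258&0.609&0.098&0.293\\
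2&0.216&0.385&0.332&0.255&0.267&0.178&0.556\\
$e$&0.104&0.197&0.176&0.180&0.133&0.130&0.736\\
4&0.022&0.044&0.044&0.046&0.036&0.018&0.946
\end{tabular}
\end{center}

In all three examples of~\cite{source}, the joint optimum costs no more than the inputs alone. At $c=2$, by contrast, it costs about $54\%$ more than the inputs alone, while saving about $14\%$ against the benchmark.

\subsection{Example 3}

At $c=4$, the minimizer has $p\approx0.899$ and $\Phi(p,p)\approx0.956$. Numerically, the equations in the proof of Lemma~\ref{lem:arrays}(a) also have the solution $(x,y)\approx(0.991,0.031)$ and its mirror image, with $\Phi\approx0.976$. So the recursion alone does not identify the optimum, and the initialization of Algorithm~\ref{alg:main} matters. For actuators alone, two solutions tie for the minimum when $c>e$. For the joint problem, Lemma~\ref{lem:var} rules out a tie at every $c$.

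\section{Conclusions}\label{sec:conclusions}

For directed Erd\H{o}s--R\'enyi networks of any fixed mean degree, we determined the optimal fraction of leaders, its Gaussian fluctuations, and the proportions of critical, intermittent and redundant agents. All these limits are analytic in the mean degree, although each separate placement problem is singular at $c=e$.

The convexity argument uses the Poisson degree law. It remains open for which other degree laws the coupling removes the transition. We also have not shown that the centering $\E L_n$ in Theorem~\ref{th:main}(ii) can be replaced by $n\ell(c)$.

\end{document}
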